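# Interaction Does Not Remove the Horizon: The Sample Complexity of On-Policy Distillation from a Noisy Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitating a noisy expert offline can take a number of demonstrations exponential in the horizon $H$, whereas on-policy interaction gives horizon-free guarantees for finite policy classes. We determine what interaction achieves for every class of deterministic policies with finitely many actions. At constant noise, the optimal number of episodes is $\mathrm{Edim}_H(\Pi)/\varepsilon$ up to logarithmic factors. Here $\mathrm{Edim}_H$ is the depth-$H$ epoch dimension, which increases from the VC dimension to the Littlestone dimension as $H$ grows. It follows that the cost of a learnable class is bounded, logarithmic or nearly linear in $H$, and that it is bounded only for finite classes. Linear threshold policies in dimension $d$ need $\widetilde\Theta(dH/\varepsilon)$ episodes even in a known token-level MDP, where $O(d/\varepsilon)$ clean demonstrations would suffice. The main tool is a reduction from on-policy imitation to ordinary supervised learning. It replays past policies with harmonic weights, needs no online learner, applies to stochastic experts, and amplifies error by only $O(\log H)$. With a maximum likelihood oracle it uses $\widetilde O(H\log|\Pi|/\varepsilon)$ episodes under dominated noise, and we show that no oracle-efficient learner does substantially better. In the oracle model, this answers negatively the question of Sriraman, Liu, Hsu and Block on efficient horizon-free learning.

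## 1 Introduction

The theory of imitation learning (IL) asks how the cost of learning grows with the length of the task. For a clean, realizable expert, it need not grow at all. Behavior cloning is horizon-free for finite policy classes [13]. A long chain of thought can also be learned from as few examples as a single token, for every class of finite VC dimension [2, 14, 19].

Sriraman, Liu, Hsu and Block [28] showed that this fails for offline learning when each expert action is corrupted with probability $\eta$. The number of demonstrations can then be exponential in $H$. They also showed that on-policy distillation, in which the learner acts and the noisy expert labels the visited states, recovers a horizon-free rate for finite classes of deterministic policies. Lee, Gil and Kang [18] have since found the optimal rate for finite classes of stochastic policies under known noise.

These results suggest that interaction undoes the effect of noise. However, their bounds scale with $\log|\Pi|$, which is infinite even for thresholds, and a cover of an infinite class may have to grow with $H$. Their algorithms also keep a weight for every policy, and [28] leaves open whether an efficient procedure can be horizon-free. We therefore ask: *for a given policy class, how many episodes does it take to imitate a noisy expert, and what can be achieved with supervised learning alone?*

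Our main result answers the first question for every deterministic class.

**Theorem 1** (Informal version of Theorems 5 and 6). *Fix a noise level $\eta\in(0,1)$. For every class $\Pi$ of deterministic policies and every horizon $H$ with $L=\mathrm{Edim}_H(\Pi)\ge2$, the optimal number $n^\star$ of episodes for error $\varepsilon$ satisfies*

$$\frac{L}{\varepsilon\log L}\ \lesssim\ n^\star\ \lesssim\ \frac{L}{\varepsilon}\,\log^4\frac{LH|\mathcal A|}{\varepsilon}.$$

The epoch dimension comes from the study of online classification under a bounded number of distribution shifts [1]. The theorem says that a noisy expert makes one fixed task of length $H$ as hard as $H$ adversarial shifts. Every class of infinite Littlestone dimension therefore pays at least linearly in $H$.

The upper bound rests on a general reduction.

**Theorem 2** (Informal version of Theorem 4). *Train $8H$ policies in sequence, each on rollouts of its predecessors, with the policy from $r$ rounds ago given weight proportional to $1/r$. If their average supervised error per episode is $\varepsilon$, then their statewise median has rollout error $O(\varepsilon\log H)$. This holds for every MDP, expert and training method.*

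DAgger [26] requires a no-regret learner. Here each policy only has to be accurate on a distribution that is fixed before it is trained. This also determines what can be done with an optimization oracle.

**Theorem 3** (Informal version of Corollary 2 and Theorem 7). *Under known dominated noise, $8H$ calls to a maximum likelihood oracle and $\widetilde O(H\log|\Pi|/\varepsilon)$ episodes suffice. In the worst case, every oracle-efficient learner needs $\widetilde\Omega(H\log|\Pi|/\varepsilon)$ episodes.*

Section 2 sets up the problem and Section 3 gives the reduction. Sections 4 and 5 contain the statistical and computational results. Section 6 discusses limitations and earlier work. Full proofs are in the appendices.

## 2 Formal Problem Setup and Preliminaries

We consider MDPs with a countable state space $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and horizon $H$. The initial distribution and the transition kernels $P_h$ are unknown. The expert $\pi^\star$ belongs to a class $\Pi$ of maps from states to distributions over actions. Our upper bounds cover time-dependent policies by including $h$ in the state.

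Write $\mathbb P^\pi$ for the law of a trajectory of $\pi$, and $\mu^\pi$ for the law of its state sequence $s_{1:H}$. With $D_{\mathsf H^2}(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$, we follow [28] and measure performance by

$$\mathrm{err}(\pi)=D_{\mathsf H^2}(\mathbb P^\pi,\mathbb P^{\pi^\star}).$$

For a deterministic expert, let $\mathrm{fail}(\pi)$ be the probability that a rollout of $\pi$ contains an action different from the expert's. Let $u$ be the probability that $\pi$ takes all the expert's actions along a given expert trajectory. Then $\mathrm{fail}(\pi)=1-\mathbb E u$ and $\mathrm{err}(\pi)=1-\mathbb E\sqrt u$. Hence, even for history-dependent $\pi$,

$$\mathrm{err}(\pi)\le\mathrm{fail}(\pi)\le2\,\mathrm{err}(\pi).\tag{1}$$

**Definition 1** (Online IL with a noisy expert). In each episode the learner acts in the MDP. At each visit it receives one independently drawn label $y_h\sim(1-\eta)\pi^\star(s_h)+\eta\,\nu_h(s_h)$, where $\nu$ is the corruption distribution. After $n$ episodes it outputs a policy, which is run without labels.

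Our algorithms read the labels after the episode ends, as in [28]. Our lower bounds allow the learner to see $y_h$ before choosing $a_h$, and to output a history-dependent policy. They therefore also cover offline demonstrations and mixed rollouts.

**Definition 2** (Margin). For a deterministic expert, the labels have margin $\gamma\in(0,1]$ if, at every step and state, the expert's action is more likely than each other action by at least $\gamma$.

Uniform corruption has margin $1-\eta$. The unknown corruptions of [28], where $\eta\le\alpha$ and $\nu_h(a\mid s)\le\rho$, have margin $1-\alpha(1+\rho)$.

For a deterministic class and uniform corruption of level $\eta\in(0,1)$, let $n^\star_H(\Pi,\varepsilon)$ be the least $n$ for which some learner achieves $\mathbb E\,\mathrm{err}(\hat\pi)\le\varepsilon$ for every $\pi^\star\in\Pi$ and every horizon-$H$ MDP on $\mathcal S$.

Finally, put $\Delta_\pi(s)=D_{\mathsf H^2}(\pi(s),\pi^\star(s))$. The *supervised error* of $\pi$ under a law $\mu$ on state sequences is

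$$\ell(\pi;\mu)=\mathbb E_{s_{1:H}\sim\mu}\Big[\min\Big\{1,\sum_{h=1}^H\Delta_\pi(s_h)\Big\}\Big].$$

If $\pi$ and $\pi^\star$ are deterministic, this is the probability that they disagree somewhere on the sequence. In that case $\mathrm{err}(\pi)=\ell(\pi;\mu^{\pi^\star})=\ell(\pi;\mu^\pi)$. Logarithms are natural, and in formal statements $\lesssim$ hides only universal constants.

## 3 Reducing On-Policy Imitation to Supervised Learning

A learner with a noisy expert cannot sample from $\mu^{\pi^\star}$. It could learn one step at a time, as in forward training [25], but then the errors of $H$ supervised problems add up. Algorithm 1 instead learns all steps at once and revisits old policies at every time scale.

> **Algorithm 1. HAIL: Harmonic Aggregation for Imitation Learning**
>
> 1. Set $R=8H$ and choose any policy $\pi_1$.
> 2. For $j=2,\dots,R$:
>    - Define $\mu_j=c_j^{-1}\sum_{i<j}\mu^{\pi_i}/(j-i)$, where $c_j=\sum_{i<j}1/(j-i)$.
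>    - Collect $b=\lfloor n/R\rfloor$ labeled episodes from $\mu_j$, drawing an independent index $i$ for each and rolling out $\pi_i$.
>    - Train $\pi_j$ by any method.
> 3. Return the statewise median $\hat\pi$ of $\pi_1,\dots,\pi_R$.

The median at $s$ is the element of $\pi_1(s),\dots,\pi_R(s)$ that is the center of the smallest Hellinger ball containing more than half of them. For deterministic policies it is the majority action whenever one exists.

**Theorem 4.** *For every MDP and all policies $\pi^\star,\pi_1,\dots,\pi_R$, deterministic or stochastic,*

$$\mathrm{err}(\hat\pi)\lesssim\log(2H)\cdot\frac1R\sum_{j=2}^R\ell(\pi_j;\mu_j).$$

To see the idea, suppose all policies are deterministic. Let $T_j$ be the first step at which $\pi_j$ disagrees with the expert along a random expert trajectory, with $T_j=\infty$ if there is none. A rollout of $\pi_i$ follows the expert up to step $T_i$. So a later policy $\pi_j$ that is accurate on rollouts of $\pi_i$ rarely errs at or before $T_i$. But first errors cannot keep moving later for more than $H$ rounds. The following lemma makes this quantitative.

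**Lemma 1.** *Let $T_1,\dots,T_R\in[H]\cup\{\infty\}$, and suppose $F$ of them are finite. Call a pair $i<j$ stalled if $T_j\le T_i$ and $T_j<\infty$. Then*

$$\sum_{i<j\ \mathrm{stalled}}\frac1{j-i}\ \ge\ \frac{F-H}4.$$

If the majority errs on a trajectory, then $F\ge4H$, so the sum is $\Omega(H)$. Its expectation is at most $\sum_jc_j\,\ell(\pi_j;\mu_j)$, and Markov's inequality finishes the argument. Appendix B proves the lemma and handles stochastic policies.

## 4 The Epoch Dimension Characterizes the Sample Complexity

In this section $\Pi$ is deterministic. A *cube* of size $k\ge0$ consists of $k$ distinct states, each with two distinct actions. A *pattern* $\sigma$ chooses one of the two actions at each state. For a class $V$ and a partial labeling $\sigma$, let $V_\sigma$ be the set of policies in $V$ that agree with $\sigma$. The class *shatters* the cube if $V_\sigma\neq\emptyset$ for every pattern.

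**Definition 3** (Epoch dimension). A *tree* of depth $H$ has $H$ levels of cubes, and each cube has one child for each of its patterns. A class $V$ shatters the tree if, for every branch, some policy in $V$ agrees with all patterns on that branch. The dimension $\mathrm{Edim}_H(V)$ is the supremum of all $L$ such that $V$ shatters a depth-$H$ tree with at least $L$ states on every branch.

The notion and its name are due to Aberlé, Quinn and Saday [1]. We use the multi-action formulation above and prove every property that we need.

At depth one it equals the Natarajan dimension $\mathrm{Ndim}$, which is the VC dimension when $|\mathcal A|=2$. The Littlestone dimension $\mathrm{Ldim}$ is the largest depth of a shattered tree whose cubes all have size one. By Lemma 3,

$$\min\{H,\mathrm{Ldim}\}\le\mathrm{Edim}_H\le\min\{H\cdot\mathrm{Ndim},\ \mathrm{Ldim}\}.\tag{2}$$

For example, parallel binary search shows that $d$ independent thresholds with $2^B$ values each have dimension $d\min\{H,B\}$. One real threshold together with $d$ freely labeled states has dimension $d+H$, so both sides of (2) can be loose.

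**Theorem 5.** *Let $L=\mathrm{Edim}_H(\Pi)<\infty$, and suppose the labels have margin $\gamma$. There is a learner that knows $\gamma$, but not $\eta$, $\nu$ or the dynamics, whose output after $n$ episodes satisfies, with probability at least $1-\delta$,*

$$\mathrm{err}(\hat\pi)\lesssim\log(2H)\cdot\frac{L\log^3(n|\mathcal A|)+\log(1/\delta)}{\gamma^2n}.\tag{3}$$

*There is also a learner for which, with the same probability,*

$$\mathrm{err}(\hat\pi)\lesssim\frac{\mathrm{Ldim}(\Pi)\log(nH|\mathcal A|)+\log(1/\delta)}{\gamma^2n}.\tag{4}$$

For (3), we show that when $L\ge H$, the clean labels of all rounds of HAIL can be encoded together in $\widetilde O(L)$ bits. The learner cannot compute this encoding from noisy labels, so it maintains a posterior over encodings.

**Theorem 6.** *Let $\varepsilon\le1/16$ and $L=\mathrm{Edim}_H(\Pi)$. If $2\le L<\infty$, then*

$$n_H^\star(\Pi,\varepsilon)\gtrsim\frac{\eta^2L}{\varepsilon\log L}.$$

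*If $L=\infty$, then $n^\star_H(\Pi,\varepsilon)=\infty$. If $\mathrm{Ldim}(\Pi)=\infty$, then $n_H^\star(\Pi,\varepsilon)\gtrsim\eta H/\varepsilon$.*

The hard MDP follows a random branch of a shattered tree. Reaching a cube can reveal the whole pattern of the preceding one, so each cube is made into a gate that is unlikely to be passed before half of it is learned. We can now list all possible dependences on the horizon.

**Corollary 1.** *Fix $\Pi$, $\eta\in(0,1)$ and $\varepsilon\le1/16$. As $H\to\infty$, exactly one of the following holds.*

| Policy class | $n^\star_H(\Pi,\varepsilon)$ |
|---|---|
| finite | $O(1)$ |
| infinite, with $\mathrm{Ldim}<\infty$ | $\Theta(\log H)$ |
| $\mathrm{Ldim}=\infty$ and $\mathrm{Ndim}<\infty$ | $\Omega(H)$ and $O(H\log^2H)$ |
| $\mathrm{Ndim}=\infty$ | $\infty$ |

The linear cost also occurs with known dynamics. In a *token-level MDP*, the state consists of a prompt and the actions taken so far.

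**Proposition 1.** *For all $d,H\ge1$ and $\varepsilon\le1/16$, there are a known token-level MDP with two tokens and a feature map $\phi$ into $\mathbb R^{2d}$ with the following property. Under uniform corruption, learning the policies $s\mapsto\mathbb I\{\langle w,\phi(s)\rangle>0\}$ to expected error $\varepsilon$ requires $n\gtrsim\eta dH/\varepsilon$ episodes.*

With a clean expert, $O(d/\varepsilon)$ demonstrations suffice for the same problem [2, 19].

## 5 Oracle-Efficient Learners Pay Linearly in the Horizon

We next train each $\pi_j$ with one call to a standard optimization routine. Write $\pi_\eta=(1-\eta)\pi+\eta\nu$. As in [28], $\nu$ is *$\kappa$-dominated* if $\nu_h(a\mid s)\le\kappa(\pi(a\mid s)+\pi^\star(a\mid s))$ for every $\pi\in\Pi$, whenever $\pi(a\mid s)+\pi^\star(a\mid s)>0$.

**Corollary 2.** *Each of the following holds for HAIL with probability at least $1-\delta$.*

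*(a) Let $\Pi$ be a finite class of possibly stochastic policies, with known $\eta$ and known $\kappa$-dominated $\nu$. If $\pi_j$ maximizes the likelihood of the round-$j$ labels under $\pi_\eta$ over $\pi\in\Pi$, then*

$$\mathrm{err}(\hat\pi)\lesssim\frac{1+\eta\kappa}{(1-\eta)^2}\cdot\frac{H\log(2H)\log(2H|\Pi|/\delta)}n.$$

*(b) Let $\Pi$ be deterministic with Natarajan dimension $d\ge1$, and let the unknown corruption have margin $\gamma$. If $\pi_j\in\Pi$ agrees with as many round-$j$ labels as possible, then*

$$\mathrm{err}(\hat\pi)\lesssim\frac{H\log(2H)\big(d\log(n|\mathcal A|)+\log(1/\delta)\big)}{\gamma^2n}.$$

The factor $H$ in (a) is statistically unnecessary [18]. It is nevertheless necessary for learners that use only an oracle.

**Definition 4** (Oracle learner). An oracle learner accesses a deterministic class $\Pi$ only by submitting lists of labeled states. For each list it receives black-box access to a policy in $\Pi$ with the most agreements, with ties broken by the oracle. Its *cost* is the total number of states submitted or evaluated, during training and during one rollout of its output.

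Under uniform corruption, this oracle is exactly the maximum likelihood oracle of Corollary 2(a).

**Theorem 7.** *Let $\varepsilon\le1/16$ and $2^\lambda\ge4dH/\varepsilon$. There is a distribution over MDPs, experts, oracles and deterministic classes on $\mathcal S=\{0,1\}^\lambda$, with two actions and $|\Pi|=(H+1)^d$, such that the following holds under uniform corruption. Every oracle learner with cost at most $\varepsilon2^\lambda/(4dH)$ and expected error at most $\varepsilon$ uses*

$$n\gtrsim\frac{\eta dH}{\varepsilon}=\frac{\eta H\log|\Pi|}{\varepsilon\log(H+1)}$$

*episodes.*

For deterministic classes, every corruption is $1$-dominated. Thus, even under known dominated noise, a horizon-free oracle learner needs cost exponential in the length of a state.

## 6 Discussion

Interaction removes the exponential cost of noise, but in general it leaves a linear cost. For unrestricted learners, the epoch dimension determines how much of that cost a given class pays. Oracle-efficient learners pay it in the worst case even for small finite classes.

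### 6.1 Limitations

The characterization concerns deterministic realizable experts and the worst MDP on the state space. It is tight up to logarithmic factors at constant noise, and we do not determine the dependence on $\eta$. Each visit yields one label. A learner that could query the expert repeatedly before acting could remove the noise directly. The learner in Theorem 5 is not efficient, and Theorem 7 does not exclude efficient algorithms that exploit the structure of a particular class.

### 6.2 Related Work

**Imitation learning.** The closest works are [28] and [18], which treat finite classes. Sekhari et al. [27] study noisy experts using an online regression oracle. Comparing policies through their first deviations from the expert appears in [20]. The paper [18] extends this to stochastic policies by stopping the accumulated Hellinger distance at a random threshold, a device we also use. Those comparisons are symmetric and require rollouts of both policies. Theorem 4 only tests later policies on rollouts of earlier ones. Lemma 1 adapts an argument from monotonicity testing [12].

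**Dimensions and compression.** For clean chains of thought, see [2, 14, 17, 19], and see [11] for Littlestone-type bounds with adversarial prompts. Trees of shattered sets originate in universal learning [8]. The epoch dimension was shown in [1] to control online mistakes under distribution shifts. Proposition 2 below is a counterpart of that result for noisy labels and whole episodes. Its proof combines ideas from [8], partial concept classes [3], minimax compression [10, 23] and Gibbs posteriors [30]. Bound (4) combines the experts construction of [4] with the greedy rollouts of [28]. The Ramsey argument for Corollary 1 is in the spirit of [21].

**Oracle efficiency.** Theorem 7 carries the known computational gap between online and offline learning [5, 16] over to a single fixed MDP. Hidden orders of the kind we use go back to [5].

### 6.3 Future Directions

It remains open to characterize infinite classes of stochastic policies, for which Theorem 4 still gives upper bounds. Another question is the sharp rate as $\eta\to0$ when labels arrive before actions. We also do not know whether the third row of Corollary 1 is always $\Theta(H)$, which would mirror the trichotomy for transductive online learning [15].

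## Appendix A. Technical Tools

**Fact 1** ([28, Lemma 4]; [18, Eq. (8)]). For all policies $\pi$ and $\pi^\star$,
$$\mathrm{err}(\pi)\le6\,\mathbb E^{\pi^\star}\Big[1-\prod_h(1-\Delta_\pi(s_h))\Big]\le6\,\ell(\pi;\mu^{\pi^\star}).$$

**Fact 2** ([28, Lemma 2]). Under $\kappa$-domination, at every step and state,
$$\Delta_\pi(s)\le\frac{2(1-\eta+2\eta\kappa)}{(1-\eta)^2}\,D_{\mathsf H^2}(\pi_\eta(s),\pi^\star_\eta(s)).$$

**Fact 3** ([29, 30]; [13, Proposition B.1]). Given $b$ independent samples from a member $P$ of a finite family $\mathcal P$, the maximum likelihood estimate satisfies $D_{\mathsf H^2}(\hat P,P)\lesssim\log(|\mathcal P|/\delta)/b$ with probability at least $1-\delta$.

**Fact 4** ([24]; [7, Lemma 29.4]). A class of maps $X\to\mathcal A$ with Natarajan dimension at most $d$ has at most $(|X||\mathcal A|^2)^d$ members.

**Fact 5** (Relative deviations; see [6, Section 5.1]). Suppose a family of events induces at most $G$ subsets on any $2b$ points. With probability at least $1-\delta$ over $b$ independent samples, every event in the family has probability at most twice its empirical frequency plus $4\log(4G/\delta)/b$.

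The next lemma is our only use of the margin. Put $\beta=\gamma^2/3$. For a batch of labeled episodes and a deterministic policy $g$, define

$$\Lambda(g)=\exp\Big(\gamma\sum_{(s,y)}\big(\mathbb I\{g(s)=y\}-\mathbb I\{\pi^\star(s)=y\}\big)\Big),$$

where the sum runs over all visits in the batch.

**Lemma 2.** *Suppose $g$ depends only on the states of the batch, and disagrees with $\pi^\star$ in $N$ of its episodes. Then $\mathbb E[\Lambda(g)\mid\text{states}]\le(1-\beta)^N$.*

*Proof.* The labels are independent given the states. A visit with $g(s)=\pi^\star(s)$ contributes the factor $1$. At any other visit the summand lies in $[-1,1]$ and has mean at most $-\gamma$. By Hoeffding's lemma, its factor has mean at most $e^{-\gamma^2/2}\le1-\beta$. ∎

**Lemma 3.** *The dimension $\mathrm{Edim}_H(V)$ is nondecreasing in $H$ and in $V$, is subadditive in $H$, and satisfies (2).*

*Proof.* Monotonicity in $V$ is immediate, and monotonicity in $H$ follows by padding with empty cubes. In a shattered tree of depth $H+H'$, some branch through the first $H$ levels has at most $\mathrm{Edim}_H(V)$ states. Some continuation of it has at most $\mathrm{Edim}_{H'}(V)$ more. This proves subadditivity, and hence $\mathrm{Edim}_H\le H\cdot\mathrm{Ndim}$. Branching on the states of each cube one at a time gives $\mathrm{Edim}_H\le\mathrm{Ldim}$. Cubes of size one give the lower bound. ∎

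## Appendix B. Proofs from Section 3

### B.1 Proof of Lemma 1

Take a maximal collection of disjoint stalled pairs. Two indices with the same finite value form a stalled pair, so at most $H$ uncovered indices have finite values. The collection therefore contains at least $(F-H)/2$ pairs.

Fix a pair $(i,j)$ in the collection and let $i<r<j$. If $T_r\ge T_j$, then $(r,j)$ is stalled. Otherwise $T_r<T_j\le T_i$, and $(i,r)$ is stalled. Including $(i,j)$ itself, we obtain $j-i$ distinct stalled pairs with an endpoint in $\{i,j\}$. Each has weight at least $1/(j-i)$, so their total weight is at least $1$.

Now sum over the collection. Each stalled pair is counted at most twice, once for each endpoint. ∎

### B.2 Proof of Theorem 4

Draw $(s_1,a_1,\dots,s_H,a_H)\sim\mathbb P^{\pi^\star}$ and an independent $U\sim\mathrm{Unif}(0,1)$. Define

$$A^j_h=\sum_{r\le h}\Delta_{\pi_j}(s_r),\qquad\Gamma_h^j=\prod_{r\le h}\frac{\pi_j(a_r\mid s_r)}{\pi^\star(a_r\mid s_r)}.$$

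Let $T_j$ be the first $h\le H$ with $A_h^j>U$ or $\Gamma_h^j<1/4$, and let $T_j=\infty$ if there is none.

**Lemma 4.** *For $i<j$, the pair $(i,j)$ is stalled with probability at most $196\,\ell(\pi_j;\mu^{\pi_i})$.*

*Proof.* Let $\tau$ be the first $h$ with $\Gamma^i_h<1/4$, or $H$ if there is none. If the pair is stalled, then $T_j\le\tau$. Put $v=\mathbb E\min\{1,A^j_\tau\}$.

The increment $\zeta_h=\min\{1,A^j_h\}-\min\{1,A^j_{h-1}\}$ is a nonnegative function of $s_{1:h}$. On $\{\tau\ge h\}$ we have $\Gamma^i_{h-1}\ge1/4$. A change of measure gives

$$v=\sum_h\mathbb E[\mathbb I\{\tau\ge h\}\zeta_h]\le4\sum_h\mathbb E[\Gamma^i_{h-1}\zeta_h]\le4\sum_h\mathbb E^{\pi_i}[\zeta_h]=4\,\ell(\pi_j;\mu^{\pi_i}).$$

It remains to show that $\mathbb P(T_j\le\tau)\le49v$. First, $\mathbb P(A^j_\tau>U)=v$.

To control $\Gamma^j$, write $\Delta_h=\Delta_{\pi_j}(s_h)$ and

$$\xi_h=\sqrt{\frac{\pi_j(a_h\mid s_h)}{\pi^\star(a_h\mid s_h)}}-1,\qquad I_h=\mathbb I\{h\le\tau,\ A_h^j\le1/8\}.$$

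Given the history up to $s_h$, the indicator $I_h$ is fixed, $\xi_h$ has mean $-\Delta_h$, and $\xi_h^2$ has mean at most $2\Delta_h$. Moreover $\mathbb E\sum_hI_h\Delta_h\le v$. By Markov's inequality and Doob's maximal inequality, the events

$$A_\tau^j>\tfrac18,\qquad\sum_hI_h\xi_h^2>\tfrac14,\qquad\max_h\Big|\sum_{r\le h}I_r(\xi_r+\Delta_r)\Big|>\tfrac14$$

have probabilities at most $8v$, $8v$ and $32v$.

Outside these events, $I_h=1$ and $|\xi_h|\le1/2$ for all $h\le\tau$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, every $h\le\tau$ satisfies

$$\tfrac12\log\Gamma_h^j\ge\sum_{r\le h}(\xi_r-\xi_r^2)\ge-\tfrac14-\tfrac18-\tfrac14>-\log2.$$

Thus $\Gamma^j_h>1/4$ up to time $\tau$, which proves the lemma. ∎

Let $F$ count the finite $T_j$. By Lemmas 1 and 4 and Markov's inequality,

$$\mathbb P(F>2H)\le\frac4H\sum_{i<j}\frac{196\,\ell(\pi_j;\mu^{\pi_i})}{j-i}=\frac{784}H\sum_{j=2}^Rc_j\,\ell(\pi_j;\mu_j).\tag{5}$$

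Suppose now that $F\le2H$. Then $\mathcal G=\{j:T_j=\infty\}$ has at least $3R/4$ elements. Let $\bar\Delta(s)$ be the average of $\Delta_{\pi_j}(s)$ over $j\in\mathcal G$, and put $r=\sqrt{3\bar\Delta(s)}$.

In the metric $\sqrt{D_{\mathsf H^2}}$, more than $2|\mathcal G|/3\ge R/2$ of the $\pi_j(s)$ lie within distance $r$ of $\pi^\star(s)$. The ball defining the median therefore has radius at most $2r$, and it contains one of these points. So the median is within $3r$ of $\pi^\star(s)$, that is, $\Delta_{\hat\pi}(s)\le27\bar\Delta(s)$.

Every $j\in\mathcal G$ has $A^j_H\le U$, so $\hat A:=\sum_h\Delta_{\hat\pi}(s_h)\le27U$. Since $U$ is independent of $\hat A$,

$$\ell(\hat\pi;\mu^{\pi^\star})\le27\,\mathbb E\min\{1,\hat A/27\}=27\,\mathbb P(\hat A>27U)\le27\,\mathbb P(F>2H).$$

The theorem follows from (5), Fact 1 and $c_j\le1+\log R$. ∎

## Appendix C. Proofs from Section 4

### C.1 Compressing a Sequence of Batches

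In C.1 and C.2, assume $H\le L=\mathrm{Edim}_H(\Pi)<\infty$ and $n\ge8L$. Set $k=\lfloor L/H\rfloor+1$, so that $L<kH\le2L$. For nonempty $V\subseteq\Pi$, let $D(V)$ be the largest depth of a tree shattered by $V$ whose cubes all have size $k$. Since $kH>L$, we have $D(\Pi)<H$.

For finite $X\subseteq\mathcal S$, define the *stable labelings*

$$\mathcal F_V(X)=\{f:X\to\mathcal A\ :\ V_f\ne\emptyset,\ D(V_f)=D(V)\}.$$

This set shatters no cube of size $k$. Otherwise every pattern $\sigma$ of that cube would have $D(V_\sigma)\ge D(V)$, and placing the cube at the root would give a shattered tree of depth $D(V)+1$. Hence $|\mathcal F_V(X)|\le(|X||\mathcal A|^2)^k$ by Fact 4.

Choose an integer $m\lesssim k\log(k|\mathcal A|)$ with $k\log_2(m|\mathcal A|^2)\le m/4$, and fix an enumeration of $\mathcal S$. For a list $W$ of $m-1$ labeled states, define a policy $g_{V,W}$ as follows.

- If $x$ occurs in $W$, return its first label.
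- Otherwise let $X$ consist of $x$ and the states of $W$. Among the $f\in\mathcal F_V(X)$ that agree with $W$ on all states preceding $x$, return the most common value of $f(x)$.

All ties, including empty votes, are broken by a fixed order on $\mathcal A$.

**Lemma 5.** *Let $Y$ be a nonempty set of at most $M$ states, and let $q=\lfloor8\log M\rfloor+1$. Suppose $\pi^\star|_X\in\mathcal F_V(X)$ for all $X\subseteq Y$ with $|X|\le m$. Then there are $q$ correctly labeled lists from $Y$ such that the plurality vote of their policies $g_{V,W}$ equals $\pi^\star$ on $Y$.*

*Proof.* Fix $x_1,\dots,x_m\in Y$ with underlying set $X$. Let $W_{-i}$ be the correctly labeled list that omits entry $i$. If $g_{V,W_{-i}}$ errs at $x_i$, then $x_i$ occurs only once. Moreover, among the labelings in $\mathcal F_V(X)$ that agree with $\pi^\star$ before $x_i$, at most half agree with it at $x_i$. The labeling $\pi^\star|_X$ survives all these halvings. So there are at most $\log_2|\mathcal F_V(X)|\le m/4$ such indices $i$.

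By exchangeability, every distribution on $Y$ admits a correctly labeled list whose policy has error at most $1/4$. By the minimax theorem, there is a distribution over such lists under which each $x\in Y$ is misclassified with probability at most $1/4$. Draw $q$ lists independently. At least half of them err at a given $x$ with probability at most $e^{-q/8}<1/M$. A union bound finishes the proof. ∎

A round of HAIL contains $M=bH\le n$ visits $u_1,\dots,u_M$. A *message* $\omega$ is a finite string over $\Sigma=[M]\times\mathcal A$, where the symbol $(i,a)$ stands for the labeled state $(u_i,a)$. Given a class $V$, a message is decoded into a pair $(V',g)$:

- All symbols except the last $q(m-1)$ restrict $V$ to the subclass $V'$ that agrees with them.
- The last $q(m-1)$ symbols form $q$ lists, and $g$ is the plurality vote of their policies $g_{V',W}$.

If the message is too short or $V'$ would be empty, we set $V'=V$ and let $g$ be a fixed policy. The decoded pair depends on the batch only through the states to which $\omega$ points.

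A *chain* $(\omega_2,\dots,\omega_j)$ has one message for each round. It is decoded in order, starting from $V=\Pi$ and passing each $V'$ to the next round. This produces policies $g_2,\dots,g_j$.

**Lemma 6.** *For any batches of states, some chain of total length at most $2Rqm$ has $g_j=\pi^\star$ on batch $j$ for all $j=2,\dots,R$.*

*Proof.* In each round, start from $V'=V$, which contains $\pi^\star$ by induction. While some set $X$ of at most $m$ states of the batch has $\pi^\star|_X\notin\mathcal F_{V'}(X)$, append its correct labels to the message and restrict $V'$ accordingly. Each restriction retains $\pi^\star$ and lowers $D(V')$. When no such set remains, append the lists from Lemma 5. There are fewer than $H$ restrictions over all rounds, so the total length is at most $mH+Rqm$. ∎

### C.2 Learning the Chain from Noisy Labels

**Proposition 2.** *The policies in HAIL can be trained so that, with probability at least $1-\delta$,*

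$$\frac1R\sum_{j=2}^R\ell(\pi_j;\mu_j)\lesssim\frac{L\log^3(n|\mathcal A|)+\log(1/\delta)}{\gamma^2n}.$$

*Proof.* Put $p(\omega)=\frac12(2e|\Sigma|)^{-|\omega|}$, so that $\sum_\omega p(\omega)e^{|\omega|}=1$. Let $\Lambda_i$ be the function $\Lambda$ for batch $i$, and define

$$w_j(\omega_{2:j})=\prod_{i=2}^jp(\omega_i)\Lambda_i(g_i),\qquad Z_j=\sum_{\omega_{2:j}}w_j(\omega_{2:j}),\qquad Z_1=1.$$

The learner draws a chain with probability $w_j/Z_j$ and sets $\pi_j=g_j$. The factors involving $\pi^\star$ are common to all chains and cancel, so this rule does not use $\pi^\star$.

Condition on the rounds before $j$, which determine $\mu_j$. Fix a chain with last message $\omega$ and last policy $g$. Condition further on the states of the at most $|\omega|$ episodes to which $\omega$ points. Then $g$ is fixed, and the other episodes of the round are independent draws from $\mu_j$. Writing $\ell=\ell(g;\mu_j)$, Lemma 2 gives

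$$\mathbb E\big[\Lambda_j(g)\,e^{\beta b\ell}\big]\le(1-\beta\ell)^{\max\{b-|\omega|,0\}}\,e^{\beta b\ell}\le e^{|\omega|}.$$

Summing over chains,

$$\mathbb E\big[Z_j\,e^{\beta b\,\ell(\pi_j;\mu_j)}\mid\text{earlier rounds}\big]\le Z_{j-1}\sum_\omega p(\omega)e^{|\omega|}=Z_{j-1}.$$

So $Z_j\exp\big(\beta b\sum_{i=2}^j\ell(\pi_i;\mu_i)\big)$ is a nonnegative supermartingale that starts at $1$. With probability at least $1-\delta$, its final value is at most $1/\delta$.

The chain of Lemma 6 has $\Lambda_j(g_j)=1$ for every $j$. Hence $Z_R\ge2^{-R}(2e|\Sigma|)^{-2Rqm}$ on every sample path, and

$$\beta b\sum_{j=2}^R\ell(\pi_j;\mu_j)\le\log(1/\delta)+R+2Rqm\log(2e|\Sigma|).$$

To conclude, use $bR\ge n/2$, $|\Sigma|\le n|\mathcal A|$, $q\lesssim\log n$ and $Rm\lesssim L\log(n|\mathcal A|)$. ∎

### C.3 Proof of Theorem 5

If $L\ge H$, then (3) is trivial for $n<8L$, and otherwise follows from Proposition 2 and Theorem 4. If $L<H$, then $\mathrm{Ldim}(\Pi)=L$ by (2), and (3) follows from (4).

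It remains to prove (4). We may assume $1\le d=\mathrm{Ldim}(\Pi)<\infty$, since $d=0$ means $|\Pi|=1$. Let $\mathrm{SOA}_V$ be the standard optimal predictor [9, 22]. At a state $x$, it chooses an action $a$ for which $\{\pi\in V:\pi(x)=a\}$ is nonempty and has the largest Littlestone dimension. At most one action preserves that dimension. So if $\pi^\star\in V$ and $\mathrm{SOA}_V$ errs at $x$, restricting to the correct label lowers it.

We use one message per episode, over $\Sigma=[H]\times\mathcal A$. A message restricts $V$ to $V'$, keeping $V$ if the restriction is empty, and it decodes to $g=\mathrm{SOA}_{V'}$. Put $p(\omega)=(2n|\Sigma|)^{-|\omega|}$. The empty message has weight $1$, and all other messages together have weight at most $1/n$. Define $w_t$ and $Z_t$ as before, with $Z_0=1$.

Correcting $\mathrm{SOA}$ until it is right on the whole episode gives a chain of total length at most $d$ that is correct on every episode. Hence $Z_n\ge(2n|\Sigma|)^{-d}$.

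In episode $t$, deploy the $w_{t-1}$-weighted plurality $\pi_t$ of the chains' current predictors. If $\pi_t$ errs at a visited state, then so do predictors carrying at least half of the weight. Apply Lemma 2 separately to the empty and nonempty messages:

$$\mathbb E[Z_t\mid\text{past}]\le Z_{t-1}\Big(1-\frac\beta2\,\mathrm{err}(\pi_t)+\frac1n\Big).$$

Thus $Z_t\exp\sum_{i\le t}\big(\frac\beta2\mathrm{err}(\pi_i)-\frac1n\big)$ is a supermartingale. With probability at least $1-\delta$,

$$\frac\beta2\sum_{t=1}^n\mathrm{err}(\pi_t)\le1+d\log(2nH|\mathcal A|)+\log(1/\delta).$$

Return the plurality vote of $\pi_1,\dots,\pi_n$. It errs on an expert trajectory only if at least half of these policies do, so its error is at most $\frac2n\sum_t\mathrm{err}(\pi_t)$. ∎

### C.4 Proof of Theorem 6

We first describe a counting argument that is also used in C.6 and D.2. The expert is random. Each episode is *live* with probability $p=16\varepsilon$, and otherwise carries no information. By (1), an expected failure probability above $2\varepsilon=p/8$ rules out expected error $\varepsilon$.

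After each action, we help the learner by revealing the expert's action at that state. A visit is *fresh* if, given all information available before its label, the expert's action is uniform on two values. With probability $\eta$ the label is drawn independently of the expert. So the learner errs at a fresh visit with probability at least $\eta/2$. In our constructions, fresh visits occur only in live episodes, and never after the episode's first mistake. Therefore

$$\mathbb E[\#\text{fresh visits}]\le\frac2\eta\,\mathbb E[\#\text{live episodes}].\tag{6}$$

Now suppose that $n$ episodes suffice. Take a tree witnessing $L$. Choose a state $x_0$ of its first nonempty cube and one of the two actions there. Let $V$ consist of the policies that take this action at $x_0$. Deleting $x_0$ from the tree shows that $\mathrm{Edim}_H(V)\ge L-1\ge L/2$. No cube shattered by $V$ contains $x_0$. We make $x_0$ absorbing, and episodes that are not live start there.

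**Step 1: one cube.** Let $V$ shatter a cube of size $d=\mathrm{Edim}_1(V)\ge1$, and give the expert a uniformly random pattern. A live episode visits one uniformly random state of the cube and then moves to $x_0$. If $n\le d/(2p)$, each state remains unvisited with probability at least $1/2$, and the output fails with probability at least $p/4$. Hence

$$pn>\tfrac12\,\mathrm{Edim}_1(V)\ge\tfrac12.\tag{7}$$

**Step 2: a sequence of gates.** Let $t=\lceil(4/\eta)\log L\rceil$ and $J=\lfloor H/t\rfloor$. Suppose $J\ge1$, and take a tree witnessing $K=\mathrm{Edim}_J(V)\le L$. Choose a branch by drawing a uniform pattern at each node, and let the expert be a policy in $V$ that realizes it.

A live episode goes through the nonempty cubes of this branch in order, spending $t$ steps in each. At each step the state is an independent uniform draw from the current cube. A wrong action leads to $x_0$, as does completing the last cube. When a cube is completed for the first time, we reveal its entire pattern. Until then, its unrevealed actions remain independent and uniform, so visits to those states are fresh.

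Append one live rollout of the output policy to the $n$ training episodes. By (6), the total number $N$ of fresh visits satisfies $\mathbb EN\le B:=2(pn+1)/\eta$.

Call a cube *open* while fewer than half of its actions have been revealed. An *attempt* is an entry of an episode into an open cube. It is *lucky* if it completes the cube and the cube is open before each of its $t$ steps. A step in an open cube is fresh with probability at least $1/2$. This has two consequences:

- The expected number of attempts is at most $2B$.
- Each attempt is lucky with conditional probability at most $(1-\eta/4)^t\le1/L\le1/K$.

If the final rollout makes no mistake, then every cube on the branch has been completed. Either some first completion was lucky, or at least half of the states of every cube received fresh visits, in which case $N\ge K/2$. The final rollout therefore succeeds with probability at most $2B/K+2B/K$.

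This probability must exceed $1/2$, so $pn+1>\eta K/16$. By (7), $pn+1<3pn$. Hence $pn>\eta\,\mathrm{Edim}_J(V)/48$.

**Step 3: conclusion.** Put $J'=\max\{J,1\}$. Steps 1 and 2 give $pn\gtrsim\eta\,\mathrm{Edim}_{J'}(V)$. Since $H\le2tJ'$, Lemma 3 gives $L/2\le2t\,\mathrm{Edim}_{J'}(V)$. Thus

$$n\gtrsim\frac{\eta L}{t\varepsilon}\gtrsim\frac{\eta^2L}{\varepsilon\log L}.$$

If $L=\infty$, then $\mathrm{Ndim}(\Pi)=\infty$ by (2), and Step 1 applies to cubes of every size.

If $\mathrm{Ldim}(\Pi)=\infty$, take a shattered tree of depth $H+1$ with cubes of size one, and let $x_0$ be its root. Run Step 2 on a subtree of the root with $t=1$. Success now forces $N\ge H$, so it has probability at most $B/H$. Together with (7), this gives $n\gtrsim\eta H/\varepsilon$. ∎

### C.5 Proof of Corollary 1

For finite deterministic classes and known noise, $O(\log|\Pi|/((1-\eta)^2\varepsilon))$ episodes suffice [18, Theorem 9]. The other upper bounds follow from (4) and Corollary 2(b), with $\gamma=1-\eta$ and $\delta=\varepsilon/2$. Theorem 6 gives the last two lower bounds. It remains to prove $\Omega(\log H)$ for an infinite class of finite Littlestone dimension.

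Choose an infinite $V\subseteq\Pi$ of least Littlestone dimension. At each state $x$, exactly one action $\pi_0(x)$ is taken by infinitely many members of $V$. Indeed, there is at least one because $\mathcal A$ is finite. Two such actions would give two subclasses of dimension at least $\mathrm{Ldim}(V)$, and hence a deeper shattered tree.

So only finitely many members of $V$ differ from $\pi_0$ at any given state. We can therefore choose $\pi_i\in V$ and states $x_i$ inductively, so that $\pi_i$ agrees with $\pi_0$ on $x_1,\dots,x_{i-1}$ and differs from it at $x_i$.

Color each pair $i<j$ by $(\pi_i(x_j),\pi_0(x_j))$. By Ramsey's theorem, pass to an infinite subsequence of a single color $(a,a')$, and discard its first element. Then $\pi_i(x_j)=a$ for $i<j$, and $\pi_i(x_j)=a'$ for $i>j$. If $a\ne a'$, these are infinitely many thresholds, and binary search contradicts $\mathrm{Ldim}(\Pi)<\infty$. Hence $\pi_i(x_j)\ne\pi_0(x_j)$ exactly when $i=j$.

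Let the MDP visit $x_1,\dots,x_H$ regardless of the actions, and draw the expert uniformly from $\pi_1,\dots,\pi_H$. The law of the labels under $\pi_i$ has KL divergence at most $n\log(|\mathcal A|/\eta)$ from their law under $\pi_0$. A rollout without mistakes identifies $i$, and by (1) it must occur with probability at least $7/8$. Fano's inequality gives

$$n\log(|\mathcal A|/\eta)\ge\tfrac78\log H-\log2.\qquad∎$$

### C.6 Proof of Proposition 1

A live episode has a uniformly random prompt $i\in[d]$. The other episodes have a dummy prompt, on which $\phi=0$. Using binary expansions, define

$$\phi(i,a_{1:h-1})=(e_i,\,-z\,e_i),\qquad z=0.a_1\cdots a_{h-1}1.$$

Draw independent uniform bits $\sigma_{i,h}$. The expert has $w=(\theta,\mathbf 1)$, where $\theta_i=0.\sigma_{i,1}\cdots\sigma_{i,H}1$, so it plays $\mathbb I\{\theta_i>z\}$.

After the correct prefix $\sigma_{i,1:h-1}$, the expert plays $\sigma_{i,h}$. After a prefix whose first wrong token is at step $r$, it plays $\sigma_{i,r}$, which has already been revealed. So each fresh visit reveals one bit, and other visits reveal nothing.

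If $n\le\eta dH/(4p)$, then by (6) the expected number of revealed bits is at most $dH/2$. In expectation, at least $d/2$ prompts then have an unrevealed bit. On each of them the output fails with probability at least $1/2$. Its overall failure probability is thus at least $p/4=4\varepsilon$, and (1) completes the proof. ∎

## Appendix D. Proofs from Section 5

### D.1 Proof of Corollary 2

Both bounds are trivial if $n<R$. Otherwise we bound $\ell(\pi_j;\mu_j)$ conditionally on the earlier rounds, with failure probability $\delta/R$. Theorem 4 and $b\ge n/(16H)$ then give the result.

**(a)** The labeled episodes of round $j$ are independent and identically distributed. The law of their states is the same for every candidate expert. Put $e_h=D_{\mathsf H^2}((\pi_j)_\eta(s_h),\pi^\star_\eta(s_h))$. By Fact 3,

$$\mathbb E_{\mu_j}\Big[1-\prod_h(1-e_h)\Big]\lesssim\frac{\log(R|\Pi|/\delta)}b.$$

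Also $1-\prod_h(1-e_h)\ge\frac12\min\{1,\sum_he_h\}$. Fact 2 now gives

$$\ell(\pi_j;\mu_j)\lesssim\frac{1+\eta\kappa}{(1-\eta)^2}\cdot\frac{\log(R|\Pi|/\delta)}b.$$

**(b)** By Fact 4, $\Pi$ induces at most $G=(2n|\mathcal A|^2)^d$ labelings on the states of any $2b$ episodes. The chosen policy has $\Lambda_j(\pi_j)\ge1$. Condition on the states, and apply Lemma 2, Markov's inequality and a union bound over labelings. With probability at least $1-\delta/(2R)$, the policy $\pi_j$ disagrees with $\pi^\star$ in at most $\beta^{-1}\log(2RG/\delta)$ episodes of the batch.

Now apply Fact 5 to the events "$\pi$ disagrees with $\pi^\star$ in the episode", for $\pi\in\Pi$. This gives $\ell(\pi_j;\mu_j)\lesssim\log(RG/\delta)/(\beta b)$. ∎

### D.2 Proof of Theorem 7

**The instance.** Draw independent uniform bits $\sigma_{i,h}$ for $i\in[d]$ and $h\in[H]$. Independently draw distinct, uniformly random nonzero strings $x_{i,h}\in\{0,1\}^\lambda$. We call $x_{i,1},\dots,x_{i,H}$ *lane* $i$.

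A live episode starts at $x_{i,1}$ for a uniformly random $i$. At $x_{i,h}$, the action $\sigma_{i,h}$ advances along the lane. The other action leads to the absorbing state $0^\lambda$, where the remaining episodes also start.

Give $x_{i,h}$ the position $z_{i,h}=0.\sigma_{i,1}\cdots\sigma_{i,h-1}1$. A policy in $\Pi$ chooses a threshold for each lane. It plays $1$ at lane states whose position is at most the threshold, and $0$ at all other states. Then $|\Pi|=(H+1)^d$. As in C.6, the class contains the expert $\pi^\star(x_{i,h})=\sigma_{i,h}$.

The oracle returns the optimal policy with the fewest ones on each lane. So on each lane it either plays $0$ throughout, or has its threshold at the position of a submitted state.

**Simulating the oracle.** For $r<h$, we have $z_{i,r}<z_{i,h}$ exactly when $\sigma_{i,r}=1$. The visited states of a lane form an initial segment, and all their bits except possibly the last have been revealed. Their order is therefore determined by the revealed bits.

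Consider a simulated oracle that treats every unvisited string as lying outside the lanes. Its answers depend only on the visited states and the revealed bits. It agrees with the true oracle until the learner submits or evaluates an unvisited lane state.

Against the simulated oracle, the first visit to each lane state is fresh, so the count in C.6 applies unchanged. If $n\le\eta dH/(4p)$, the output fails with probability at least $4\varepsilon$.

At every point of the simulation, the unvisited lane states are uniformly distributed among the nonzero strings not yet visited. A learner of cost $C\le\varepsilon2^\lambda/(4dH)$ thus names one of them with probability at most

$$\frac{C\,dH}{2^\lambda-dH-1}\le\varepsilon.$$

Against the true oracle, the output therefore fails with probability at least $3\varepsilon$. By (1), its expected error exceeds $\varepsilon$. ∎
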